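\documentclass[11pt,a4paper]{article}
\usepackage[left=1in,right=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of Conformal Tail Risk Control\\ via Random Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Shen, Deng and Lei calibrate a large language model so that a distortion risk of its outputs stays below a target level. Their guarantee rests on a central limit theorem for a studentized L-statistic. We give a short proof of this theorem that uses no empirical process theory. Evaluated at an independent uniform threshold, the empirical distribution function is a single binomial proportion. The estimation error and the variance estimator are conditional expectations of functions of such proportions, and the ordinary continuous mapping theorem handles both. The ratings need not have a density or a continuous distribution. We also make two necessary corrections to the original statement: its finite-sum variance formula omits the sample spacings, and its hypotheses admit a degenerate case, which we characterize.
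\end{abstract}

\section{Introduction}

A large language model (LLM) that behaves well on average may still give a harmful answer now and then. Human raters can recognize such answers, but a deployed system must filter its outputs with a machine score. Chen, Shen, Deng and Lei \cite{chen} use a sample of human ratings to set the cutoff for that score. They aim to control a weighted average of quantiles of the human rating, such as the Conditional Value-at-Risk (CVaR).

Their main result \cite[Theorem 3.1]{chen} says that the plug-in estimator of this risk, once centered and divided by an estimated standard error, is asymptotically standard normal. Risk control \cite[Theorem 3.3]{chen} then follows by the argument of Bates et al.\ \cite{bates}. The estimator is an L-statistic, and its asymptotic normality is classical \cite{moore,stigler,boos}. The variance estimator is also classical \cite{gardiner}. However, the proofs we know that allow discontinuous weights, as CVaR requires, use either a uniform theorem about the empirical process or a projection argument.

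In this work, we prove the studentized limit theorem from the variance of a binomial random variable and the textbook limit theorems for real random variables. We read each integral over the rating scale as an expectation over a uniform random threshold. The assumption on the weights in \cite{chen} then becomes exactly the hypothesis of the continuous mapping theorem, and the numerator and denominator take one inequality each. The whole argument is in Appendix~\ref{app:main}.

The closest earlier proof, and the simplest we know, is that of Boos \cite{boos}; see also \cite[Section 8.2]{serfling}. We borrow its starting point, which writes the estimation error as an integral of the error in the empirical distribution function times a difference quotient. That proof goes on to invoke the $n^{-1/2}$ rate of the Kolmogorov--Smirnov distance. Ours needs neither this rate nor the Glivenko--Cantelli theorem, and it obtains the variance estimate from the same step. Section~\ref{sec:alternatives} compares the approaches.

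\section{The risk-control framework}

\subsection{Problem setup}

We recall the construction of \cite{chen}. For a prompt $x$, the LLM supplies a finite set $\mathcal{C}(x)$ of candidate responses. A response $y$ has a human disutility rating $r(y)$ and a machine score $r_m(y)$. For a cutoff $\lambda$, put
\[
\mathcal{C}_\lambda(x)=\{y\in\mathcal{C}(x): r_m(y)<\lambda\},
\qquad
r_\lambda(x)=\max_{y\in\mathcal{C}_\lambda(x)} r(y).
\]
If $\mathcal{C}_\lambda(x)$ is empty, the model abstains, and both its rating and $r_\lambda(x)$ are $0$. The cutoff ranges over a compact interval or a finite grid $\Lambda$. At the least element $\lambda_{\min}$ of $\Lambda$, the model always abstains.

\subsection{Distortion risk measures}

Let $\psi$ be the cumulative distribution function (CDF) of a probability measure on $(0,1]$. The distortion risk of a CDF $G$ is
\[
R_\psi(G)=\int_0^1 G^{-1}(u)\,d\psi(u),
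\qquad G^{-1}(u)=\inf\{r: G(r)\ge u\}.
\]
The choice $\psi(u)=u$ gives the mean, and $\psi(u)=(u-\beta)_+/(1-\beta)$ gives $\operatorname{CVaR}_\beta$. We write $F_\lambda$ for the CDF of $r_\lambda(x)$ and set $R_\psi(\lambda)=R_\psi(F_\lambda)$.

\section{Distortion risk control via random thresholds}

\subsection{Theoretical setting}

The calibration data $\D$ consist of $n$ i.i.d.\ prompts $x_1,\dots,x_n$ together with their candidates and ratings. Let $\hat F_{n,\lambda}$ be the empirical CDF of $r_\lambda(x_1),\dots,r_\lambda(x_n)$, and let $r_{\lambda,(1)}\le\dots\le r_{\lambda,(n)}$ be their order statistics. Given $\alpha>0$ and $\delta\in(0,1)$, one seeks a cutoff $\hat\lambda$ for which $R_\psi(\hat\lambda)\le\alpha$ with asymptotic probability at least $1-\delta$.

\subsection{Studentized L-statistics}

The plug-in estimator of the risk is
\[
\hat R_\psi(\lambda)=R_\psi(\hat F_{n,\lambda})
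=\sum_{i=1}^n\Big\{\psi\Big(\frac in\Big)-\psi\Big(\frac{i-1}n\Big)\Big\}r_{\lambda,(i)}.
\]
When $\psi$ has a density $\psi'$, define $k(u,v)=\psi'(u)\psi'(v)(u\wedge v-uv)$ and
\begin{equation}\label{eq:sigma}
\sigma^2(\lambda)=\iint k\big(F_\lambda(r),F_\lambda(s)\big)\,dr\,ds,
\qquad
\hat\sigma^2(\lambda)=\iint k\big(\hat F_{n,\lambda}(r),\hat F_{n,\lambda}(s)\big)\,dr\,ds.
\end{equation}
Since $G(r\wedge s)=G(r)\wedge G(s)$ for every CDF $G$, the second integral is the variance estimator of \cite{chen}. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Fix $\lambda\in\Lambda$ and suppose that
\begin{enumerate}
\item[(i)] $r_\lambda(x)$ lies almost surely in a bounded interval $[a,b]$, where $a<b$;
\item[(ii)] $\psi$ has a bounded Borel density $\psi'$ on $[0,1]$ that is continuous at $F_\lambda(r)$ for Lebesgue almost every $r\in[a,b]$.
\end{enumerate}
Then $\sqrt n\,(\hat R_\psi(\lambda)-R_\psi(\lambda))\stackrel{d}{\to}N(0,\sigma^2(\lambda))$ and $\E|\hat\sigma^2(\lambda)-\sigma^2(\lambda)|\to0$. In particular, if $\sigma(\lambda)>0$, then
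\begin{equation}\label{eq:clt}
\frac{\sqrt n\,(\hat R_\psi(\lambda)-R_\psi(\lambda))}{\hat\sigma(\lambda)}\stackrel{d}{\longrightarrow}N(0,1).
\end{equation}
\end{theorem}

The ratio in \eqref{eq:clt} may be given any value on the event $\hat\sigma(\lambda)=0$, whose probability tends to zero.

The statement in \cite{chen} assumes (i), (ii), and that $F_\lambda$ is continuous and strictly increasing. It leaves the condition $\sigma(\lambda)>0$ implicit. The next result shows that this condition is automatic outside a pathological case, in which the original statement can fail.

\begin{proposition}\label{prop:positive}
\leavevmode
\begin{enumerate}
\item[(a)] Assume (i) and (ii), and let $F_\lambda$ be continuous. Then $\sigma(\lambda)>0$ if and only if $\psi'$ is positive on some nonempty open interval. This always holds if $F_\lambda$ has a density, or if $\psi'$ is continuous almost everywhere on $[0,1]$.
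\item[(b)] There are $\psi$ and $F_\lambda$ satisfying (i) and (ii), with $F_\lambda$ continuous and strictly increasing on $[a,b]$, such that $\hat\sigma(\lambda)=0$ for every sample.
\end{enumerate}
\end{proposition}

To compute the estimator, let $\Delta_i=r_{\lambda,(i+1)}-r_{\lambda,(i)}$. For $0<i<n$, the function $\hat F_{n,\lambda}$ equals $i/n$ on an interval of length $\Delta_i$. Also, $k$ vanishes when either argument is $0$ or $1$. Hence
\begin{equation}\label{eq:sum}
\hat\sigma^2(\lambda)=\sum_{i,j=1}^{n-1}\psi'\Big(\frac in\Big)\psi'\Big(\frac jn\Big)\Big(\frac{i\wedge j}{n}-\frac{ij}{n^2}\Big)\Delta_i\Delta_j.
\end{equation}
The finite sum printed in \cite[Theorem 3.1]{chen}, and quoted in \cite[Appendix B.2]{shi}, has $n^{-2}$ in place of $\Delta_i\Delta_j$. That expression does not depend on the data, and it should be replaced by \eqref{eq:sum}. For example, for the mean of ratings uniform on $[0,2]$, it tends to $1/12$, whereas $\sigma^2(\lambda)=1/3$.

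For CVaR, the estimator is exactly a winsorized sample variance. This recovers \cite[Corollary 3.2]{chen}.

\begin{corollary}\label{cor:cvar}
Let $0<\beta<1$ and $\psi'(u)=\one\{u\ge\beta\}/(1-\beta)$. Assume (i), with $F_\lambda$ continuous and strictly increasing on $[a,b]$. Then \eqref{eq:clt} holds, and $(1-\beta)^2\hat\sigma^2(\lambda)$ is the sample variance, with divisor $n$, of
\[
\max\{r_\lambda(x_i),\,r_{\lambda,(\lceil n\beta\rceil)}\},\qquad i=1,\dots,n.
\]
\end{corollary}

\subsection{From L-statistics to risk control}

Let $z_{1-\delta}$ be the $(1-\delta)$-quantile of $N(0,1)$. As in \cite[Algorithm 1]{chen}, set
\begin{equation}\label{eq:ucb}
\begin{aligned}
\hat R^+_\psi(\lambda)&=\hat R_\psi(\lambda)+z_{1-\delta}\,\hat\sigma(\lambda)/\sqrt n,\\
\hat\lambda&=\max\{\lambda\in\Lambda:\hat R^+_\psi(\lambda')\le\alpha\text{ for all }\lambda'\in\Lambda\text{ with }\lambda'\le\lambda\}.
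\end{aligned}
\end{equation}
The maximum exists because $\hat R^+_\psi$ is a left-continuous step function that vanishes at $\lambda_{\min}$.

\begin{theorem}\label{thm:control}
Let $R_\psi$ be continuous on $\Lambda$. If it takes a value of at least $\alpha$, assume that (i), (ii) and $\sigma(\lambda)>0$ hold at the single cutoff $\lambda^*=\min\{\lambda\in\Lambda:R_\psi(\lambda)\ge\alpha\}$. Then
\[
\liminf_{n\to\infty}\PP\big(R_\psi(\hat\lambda)\le\alpha\big)\ge1-\delta.
\]
The same bound holds for the risk, given $\D$, of any rule that answers a fresh prompt $x$ with some $\tilde y(x)\in\mathcal{C}_{\hat\lambda}(x)$ and abstains when this set is empty.
\end{theorem}

This gives \cite[Theorem 3.3]{chen} without strict monotonicity of $R_\psi$. The running text of \cite{chen}, unlike its algorithm, omits the factor $1/\sqrt n$ in \eqref{eq:ucb}. For $\delta\le1/2$ the omission only enlarges the confidence bound, and our proof covers that version too.

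\subsection{Alternative approaches to the limit theorem}\label{sec:alternatives}

\paragraph{Quantile expansions.} The proof in \cite[Appendix C]{chen} linearizes all sample quantiles at once through the Bahadur--Kiefer representation. For this it assumes a differentiable density bounded away from zero, which the stated theorem does not require. A second argument, based on the Glivenko--Cantelli theorem, treats $\hat\sigma$.

\paragraph{Projections.} Stigler \cite{stigler} and van der Vaart \cite[Theorem 22.3]{vdv} compare an L-statistic with its H\'ajek projection by computing the limits of their variances. This allows unbounded observations. It centers the statistic at its expectation, so the bias and the variance estimator each need a further argument.

\paragraph{Differentiable functionals.} Boos \cite{boos} bounds the linearization error by a vanishing multiple of $\|\hat F_{n,\lambda}-F_\lambda\|_\infty$. One must then know that this norm is $O_P(n^{-1/2})$, for instance from the Dvoretzky--Kiefer--Wolfowitz inequality \cite{dkw}. Textbook variants bound an integral norm of $\hat F_{n,\lambda}-F_\lambda$ by the binomial variance, as we do \cite[Section 8.2]{serfling}, \cite[Section 5.2]{shao}. Those that avoid the uniform rate assume a continuous or H\"older $\psi'$, which excludes CVaR. Functional delta methods \cite{ksz,kaji} reach more general statistics but require weak convergence in a function space.

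\paragraph{Random thresholds.} Our proof takes expectations before any supremum is needed. Its devices are standard: a uniform variable represents a Taylor remainder, and the Cauchy--Schwarz inequality is used as in differentiating a superposition operator from $L^2$ to $L^1$ (see \cite{appell} for such operators). Our contribution is to combine them so that the single scalar bound \eqref{eq:binomial} replaces all of the machinery above.

\section{Conclusion and discussion}

We have reduced the guarantee of \cite{chen} to the behavior of a binomial proportion at a random threshold. Three comments on its scope follow.

\medskip\noindent\textbf{Ratings with atoms.} Abstention puts an atom at zero, and averages of a few annotators' labels are discrete. The continuity assumption in \cite{chen} excludes both. Theorem~\ref{thm:main} covers them whenever (ii) holds and $\sigma(\lambda)>0$.

\medskip\noindent\textbf{The role of independence.} The error bounds \eqref{eq:num} and \eqref{eq:den} depend on the sampling scheme only through \eqref{eq:binomial}. They therefore hold for pairwise independent, identically distributed ratings. Full independence enters only in the classical central limit theorem.

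\medskip\noindent\textbf{What is not covered.} Like the theorems they reprove, our results are asymptotic and require $\psi$ to have a density. They do not apply to Value-at-Risk, which \cite{chen} treats separately. For finite-sample guarantees, see \cite{snell,shi}.

\begin{thebibliography}{99}

\bibitem{appell}
J.~Appell and P.~P. Zabrejko.
\emph{Nonlinear Superposition Operators}.
Cambridge University Press, 1990.

\bibitem{bates}
S.~Bates, A.~Angelopoulos, L.~Lei, J.~Malik, and M.~I. Jordan.
Distribution-free, risk-controlling prediction sets.
\emph{Journal of the ACM}, 68(6), 2021.

\bibitem{boos}
D.~D. Boos.
A differential for L-statistics.
\emph{Annals of Statistics}, 7(5):955--959, 1979.

\bibitem{chen}
C.~Y.-C. Chen, J.~Shen, Z.~Deng, and L.~Lei.
Conformal tail risk control for large language model alignment.
arXiv:2502.20285, 2025.

\bibitem{dkw}
A.~Dvoretzky, J.~Kiefer, and J.~Wolfowitz.
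Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator.
\emph{Annals of Mathematical Statistics}, 27(3):642--669, 1956.

\bibitem{gardiner}
J.~C. Gardiner and P.~K. Sen.
Asymptotic normality of a variance estimator of a linear combination of a function of order statistics.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 50(2):205--221, 1979.

\bibitem{kaji}
T.~Kaji.
Asymptotic theory of L-statistics and integrable empirical processes.
arXiv:1910.07572, 2019.

\bibitem{ksz}
V.~Kr\"atschmer, A.~Schied, and H.~Z\"ahle.
Quasi-Hadamard differentiability of general risk functionals and its application.
arXiv:1401.3167, 2014.

\bibitem{moore}
D.~S. Moore.
An elementary proof of asymptotic normality of linear functions of order statistics.
\emph{Annals of Mathematical Statistics}, 39:263--265, 1968.

\bibitem{serfling}
R.~J. Serfling.
\emph{Approximation Theorems of Mathematical Statistics}.
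Wiley, 1980.

\bibitem{shao}
J.~Shao.
\emph{Mathematical Statistics}.
Springer, second edition, 2003.

\bibitem{shi}
Z.~Shi, H.~Xi, B.~Jing, and H.~Wei.
Occupancy-based quantile risk control.
arXiv:2609.03104, 2026.

\bibitem{snell}
J.~C. Snell, T.~P. Zollo, Z.~Deng, T.~Pitassi, and R.~Zemel.
Quantile risk control: A flexible framework for bounding the probability of high-loss predictions.
In \emph{International Conference on Learning Representations}, 2023.

\bibitem{stigler}
S.~M. Stigler.
Linear functions of order statistics with smooth weight functions.
\emph{Annals of Statistics}, 2(4):676--693, 1974.

\bibitem{vdv}
A.~W. van der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

When $\lambda$ is fixed, we write $X_i=r_\lambda(x_i)$, $F=F_\lambda$ and $F_n=\hat F_{n,\lambda}$, and we shorten the other symbols to $R,\hat R,\sigma,\hat\sigma$. We use the continuous mapping theorem in its usual form \cite[Theorem 2.3]{vdv}: if random vectors $Z_n$ converge to $Z$ in probability and a Borel function $h$ is almost surely continuous at $Z$, then $h(Z_n)\to h(Z)$ in probability.

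\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

An increasing affine change of the ratings multiplies $\hat R-R$, $\sigma$ and $\hat\sigma$ by the same constant, so we may take $[a,b]=[0,1]$. Let $U,V,T$ be uniform on $[0,1]$, independent of each other and of $\D$, and put
\[
(p,q)=(F(U),F(V)),\qquad (p_n,q_n)=(F_n(U),F_n(V)),\qquad \tilde p_n=p+T(p_n-p).
\]
Given $U$, the count $np_n$ is $\operatorname{Binomial}(n,p)$, so
\begin{equation}\label{eq:binomial}
n\,\E(p_n-p)^2=\E[p(1-p)]\le\tfrac14.
\end{equation}
The same bound holds for $q_n-q$. Thus $(p_n,q_n)\to(p,q)$ and $\tilde p_n\to p$ in probability. Assumption (ii) says that $\psi'$ is almost surely continuous at $p$ and at $q$. By continuous mapping,
\begin{equation}\label{eq:cmt}
\psi'(\tilde p_n)\to\psi'(p)\qquad\text{and}\qquad k(p_n,q_n)\to k(p,q)
\end{equation}
in probability, and hence in $L^2$, since these variables are uniformly bounded.

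\paragraph{Numerator.} For any CDF $G$ on $[0,1]$ and $u\in(0,1]$, we have $G^{-1}(u)=1-\int_0^1\one\{u\le G(r)\}\,dr$. Integrating against $d\psi(u)$ gives $R_\psi(G)=1-\int_0^1\psi(G(r))\,dr$. Therefore
\[
\hat R-R=\E\big[\psi(p)-\psi(p_n)\mid\D\big]=\E\big[(p-p_n)\,\psi'(\tilde p_n)\mid\D\big],
\]
where the second equality follows by integrating out $T$. Let $L_n=\E[(p-p_n)\psi'(p)\mid\D]$. By the Cauchy--Schwarz inequality, \eqref{eq:binomial} and \eqref{eq:cmt},
\begin{equation}\label{eq:num}
\sqrt n\;\E|\hat R-R-L_n|\le\tfrac12\,\big\|\psi'(\tilde p_n)-\psi'(p)\big\|_{L^2}\longrightarrow0.
\end{equation}
Integrating out $U$ shows that $L_n$ is a centered average of bounded i.i.d.\ variables:
\[
L_n=\frac1n\sum_{i=1}^n(Y_i-\E Y_i),\qquad Y_i=\int_0^1\psi'(F(r))\,\one\{X_i>r\}\,dr.
\]
Since $\Cov(\one\{X_1>r\},\one\{X_1>s\})=F(r)\wedge F(s)-F(r)F(s)$, their variance is
\begin{equation}\label{eq:var}
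\Var(Y_1)=\iint k\big(F(r),F(s)\big)\,dr\,ds=\sigma^2.
\end{equation}
The central limit theorem and \eqref{eq:num} give $\sqrt n(\hat R-R)\stackrel{d}{\to}N(0,\sigma^2)$.

\paragraph{Denominator.} Definition \eqref{eq:sigma} reads $\hat\sigma^2=\E[k(p_n,q_n)\mid\D]$ and $\sigma^2=\E[k(p,q)\mid\D]$. By \eqref{eq:cmt},
\begin{equation}\label{eq:den}
\E|\hat\sigma^2-\sigma^2|\le\E\big|k(p_n,q_n)-k(p,q)\big|\longrightarrow0.
\end{equation}
If $\sigma>0$, Slutsky's lemma gives \eqref{eq:clt}. \qed

\subsection{Proof of Proposition \ref{prop:positive}}

Write $|\cdot|$ for Lebesgue measure.

\paragraph{Part (a).} Since $\psi$ is nondecreasing, $\psi'$ is nonnegative at each of its continuity points. The factor $u\wedge v-uv$ is positive inside the unit square and zero on its boundary. So, by (ii), $\sigma>0$ if and only if $|A|>0$, where
\[
A=\{r:0<F(r)<1,\ \psi'(F(r))>0\}.
\]
If $\psi'>0$ on a nonempty open interval $I\subset(0,1)$, then $A$ contains the nonempty open set $\{r:F(r)\in I\}$. Conversely, if $|A|>0$, then (ii) shows that $\psi'$ is positive at a continuity point, and hence on an interval.

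For the last claim, $\int_0^1\psi'=1$ implies $|\{\psi'>0\}|>0$. If $\psi'$ is continuous almost everywhere, this set contains a continuity point. If $F$ has a density, then $\PP(X_1\in A)=|\{\psi'>0\}|>0$ because $F(X_1)$ is uniform, and so $|A|>0$.

\paragraph{Part (b).} By inner regularity, there is a compact set $K\subset(0,1)$ of irrational numbers with $|K|>0$. Put
\[
\psi'=\frac{\one_K}{|K|},\qquad Q(u)=\frac{|[0,u]\setminus K|}{1-|K|}.
\]
The complement of $K$ is open and dense, so $Q$ is a continuous, strictly increasing bijection of $[0,1]$. So is $F=Q^{-1}$. For $U$ uniform on $[0,1]$, the variable $F(U)$ has CDF $Q$. It therefore lies almost surely outside $K$, where $\psi'$ is continuous, and (ii) holds. But $F_n$ takes only rational values, so $\psi'(F_n(r))=0$ for all $r$, and $\hat\sigma=0$. \qed

\subsection{Proof of Corollary \ref{cor:cvar}}

Exactly one $r$ satisfies $F(r)=\beta$, so (ii) holds. Proposition~\ref{prop:positive}(a) gives $\sigma>0$, and \eqref{eq:clt} follows.

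Identity \eqref{eq:var} is valid for every CDF on $[a,b]$, including $F_n$. Let $m=r_{\lambda,(\lceil n\beta\rceil)}$, so that $F_n(r)\ge\beta$ exactly when $r\ge m$. Then $\hat\sigma^2$ is the variance, for $X$ drawn from $F_n$, of
\[
\int_a^b\psi'(F_n(r))\,\one\{X>r\}\,dr=\frac{\max\{X,m\}-m}{1-\beta}.
\]
This is the stated formula. \qed

\subsection{Proof of Theorem \ref{thm:control}}

We follow Bates et al.\ \cite{bates}, as do Chen et al.\ \cite{chen}. If $R_\psi<\alpha$ throughout $\Lambda$, the first claim is immediate. Otherwise $\lambda^*$ exists by continuity and compactness, and
\[
R_\psi(\hat\lambda)>\alpha
\ \Longrightarrow\ \hat\lambda\ge\lambda^*
\ \Longrightarrow\ \hat R^+_\psi(\lambda^*)\le\alpha
\ \Longrightarrow\ \hat R^+_\psi(\lambda^*)\le R_\psi(\lambda^*).
\]
By \eqref{eq:clt} at $\lambda^*$, the probability of the last event tends to $\PP(N(0,1)\le-z_{1-\delta})=\delta$.

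Finally, $r(\tilde y(x))\le r_{\hat\lambda}(x)$ for every fresh prompt $x$. Given $\D$, each quantile of the left side is at most the corresponding quantile of the right side. The risk of the rule is therefore at most $R_\psi(\hat\lambda)$. \qed

\end{document}
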